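\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Stability Proof for Shifted L-BFGS Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the stability theorem of Erway, Jain, and Marcia
for their recursion for solving $(B+G)x=r$, where $B$ is a limited-memory
BFGS matrix and $G$ is symmetric positive definite. Each denominator in the
recursion is a quotient of two quadratic forms, and the required lower bound
can be read off from this quotient, with the original hypotheses and
constant. As a supplement, we deduce a backward error bound in an explicit
model of rounding errors.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the direct solution of shifted limited-memory BFGS
(L-BFGS) systems
\begin{equation}\label{eq:main}
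  (B_k+G)x=r,
\end{equation}
in which $B_k$ is an $n\times n$ L-BFGS matrix and $G$ is a symmetric matrix
whose eigenvalues are at least $\theta>0$. Such systems occur when L-BFGS
matrices are used in trust-region subproblems~\cite{MS} or in
preconditioners for interior methods~\cite{FGG}.

Erway and Marcia~\cite{EM} solved \eqref{eq:main} for diagonal $G$ by $2k$
applications of the Sherman--Morrison formula. Erway, Jain, and
Marcia~\cite{EJM} extended the recursion to general $G$. Their main theorem
states that it is stable, in the sense that it is built from stable solves
and from denominators that are bounded away from zero. Their proof, which is
the only one we know of, treats even and odd steps separately. At an even
step it changes variables by $B_j^{1/2}$, applies an eigenvalue inequality
to $I+B_j^{-1/2}GB_j^{-1/2}$, and changes variables again. An induction with
a separately computed base case follows.

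Here we observe that the step from a matrix $C_i$ to the next matrix
$C_{i+1}$ has denominator $p^TC_{i+1}p/p^TC_ip$, where $p$ is a vector that
the recursion already computes. Every $C_i$ lies between $G$ and $G$ plus a
known multiple of the identity, so the theorem follows in one line. The
argument covers all steps at once and needs no matrix square roots or
eigenvalue inequalities.

The ingredients are known. The lower bound on $C_i$ is the Cauchy--Schwarz
argument used in~\cite[Theorem~3]{EM} to prove nonsingularity. The upper
bound is the usual estimate obtained by dropping the negative BFGS terms, as
in~\cite[(19)]{EJM}. The identity behind the quotient is a standard form of
the Sherman--Morrison formula (see, e.g.,~\cite[Lemma~A.1]{EF}), and
Stewart~\cite{St} and Yip~\cite{Yip} already related such denominators to
the conditioning of the matrices involved. Our contribution is the short
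route from these facts to the theorem. All of them are proved below.

There are five further sections. Sections~2 and~3 recall L-BFGS matrices and
the recursion, and Section~4 proves the theorem of~\cite{EJM}. Section~5,
which is not needed for that proof, adds a rounding error bound. Section~6
concludes.

\section{Limited-memory BFGS matrices}

Throughout, $\|\cdot\|$ is the two-norm, and $A\preceq A'$ means that $A'-A$
is positive semidefinite. Let $\gamma>0$, and let $(s_j,y_j)$, $0\le j<k$,
be the stored pairs, with $y_j^Ts_j>0$. (In~\cite{EJM}, $\gamma$ and
$\theta$ are written $\gamma_k$ and $\theta_{\min}$.) The L-BFGS matrices
are
\[
  B_0=\gamma^{-1}I,\qquad
  B_{j+1}=B_j-u_{2j}u_{2j}^T+u_{2j+1}u_{2j+1}^T,
\]
where
\[
  u_{2j}=\frac{B_js_j}{\sqrt{s_j^TB_js_j}},\qquad
  u_{2j+1}=\frac{y_j}{\sqrt{y_j^Ts_j}}.
\]

We recall the textbook reason that they are positive definite. If $B_j$ is
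positive definite, the Cauchy--Schwarz inequality for the inner product
defined by $B_j$ gives
\begin{equation}\label{eq:cs}
  (u_{2j}^Tz)^2=\frac{(s_j^TB_jz)^2}{s_j^TB_js_j}\le z^TB_jz .
\end{equation}
For $z\ne0$, equality requires $z$ to be a multiple of $s_j$, and then
$u_{2j+1}^Tz\neq0$. Hence $B_{j+1}$ is positive definite. In particular,
every $u_i$ is well defined and nonzero.

\section{The shifted L-BFGS recursion}

Put $\sigma_i=(-1)^{i+1}$ and apply the rank-one terms one at a time:
\begin{equation}\label{eq:C}
  C_0=G+\gamma^{-1}I,\qquad C_{i+1}=C_i+\sigma_iu_iu_i^T\quad(0\le i<2k).
\end{equation}
Thus $C_{2j}=B_j+G$. Define
\[
  p_i=C_i^{-1}u_i,\qquad d_i=1+\sigma_iu_i^Tp_i,\qquad \tau_i=1/d_i .
\]
Section~4 shows that $C_i$ is positive definite and $d_i>0$. Multiplying
\eqref{eq:C} by $p_i$ gives
\begin{equation}\label{eq:key}
  C_{i+1}p_i=d_iu_i=d_i\,C_ip_i .
\end{equation}
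Using \eqref{eq:key}, multiplication by $C_{i+1}$ verifies the
Sherman--Morrison formula
\begin{equation}\label{eq:sm}
  C_{i+1}^{-1}v=C_i^{-1}v-\sigma_i\tau_i(p_i^Tv)\,p_i .
\end{equation}
The method of~\cite{EJM} uses \eqref{eq:sm} to obtain both the vectors $p_i$
and the solution.\footnote{We correct two misprints in~\cite{EJM}.
Equation~(9) there omits the square roots, which do appear in its
Algorithm~3.1. The last assignment of that algorithm is written here so as
to agree with equation~(13) of~\cite{EJM} and with~\cite[Algorithm~3]{MSS}.}

\medskip
\noindent\textbf{Algorithm 3.1: Recursion for $x=(B_k+G)^{-1}r$.}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\> $x\leftarrow C_0^{-1}r$;\\
\> \textbf{for} $i=0,\dots,2k-1$\\
\>\> $p_i\leftarrow C_0^{-1}u_i$;\\
\>\> \textbf{for} $\ell=0,\dots,i-1$\\
\>\>\> $p_i\leftarrow p_i-\sigma_\ell\tau_\ell(p_\ell^Tu_i)\,p_\ell$;\\
\>\> \textbf{end}\\
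\>\> $d_i\leftarrow 1+\sigma_iu_i^Tp_i$;\quad $\tau_i\leftarrow1/d_i$;\\
\>\> $x\leftarrow x-\sigma_i\tau_i(p_i^Tr)\,p_i$;\\
\> \textbf{end}
\end{tabbing}
After $i$ passes through the outer loop, $x=C_i^{-1}r$.

\section{Stability}

In~\cite{EJM}, the recursion is deemed stable when its solves with $C_0$ are
stable and the denominators $d_i$ are bounded away from zero in terms of the
constants in the hypotheses. We use the word in that sense in this section.
Let $Y_{j-1}=[\,y_0\ \cdots\ y_{j-1}\,]$, with $\|Y_{-1}\|_F=0$.

\begin{lemma}\label{lem}
Suppose that $y_\ell^Ts_\ell\ge\delta>0$ for $0\le\ell<k$, and put
$\beta_j=\gamma^{-1}+\|Y_{j-1}\|_F^2/\delta$. Then, for $0\le i\le 2k$ and
$j=\lfloor i/2\rfloor$,
\[
  G\preceq C_i\preceq G+\beta_jI .
\]
\end{lemma}

\begin{proof}
The matrix $C_i-G$ is $B_j$ or $B_j-u_{2j}u_{2j}^T$, so it is positive
semidefinite by \eqref{eq:cs}. Dropping the negative terms in \eqref{eq:C}
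and using $yy^T\preceq\|y\|^2I$ gives
$C_i-G\preceq\gamma^{-1}I+\sum_{\ell<j}y_\ell y_\ell^T/\delta
\preceq\beta_jI$.
\end{proof}

The next result is Theorem~1 of~\cite{EJM}. Its statement includes the two
estimates obtained there, namely~\cite[(15) and (21)]{EJM}.

\begin{theorem}\label{thm:main}
Suppose that $y_j^Ts_j\ge\delta>0$ and $\|Y_{j-1}\|_F^2\le\eta$ for
$0\le j<k$, and that $\gamma\theta>\epsilon>0$. Put
$\kappa=1+1/\epsilon+\eta/(\delta\theta)$. Then, for $0\le i<2k$ and
$j=\lfloor i/2\rfloor$,
\begin{equation}\label{eq:bound}
  d_i\ \ge\ \frac{\theta}{\gamma^{-1}+\|Y_{j-1}\|_F^2/\delta+\theta}
     \ \ge\ \frac{\theta}{\gamma^{-1}+\eta/\delta+\theta}
     \ >\ \frac1\kappa .
\end{equation}
Consequently, if solves with $G+\alpha I$ are stable for $\alpha>0$, then
Algorithm~3.1 computes each of $C_1^{-1}r,\dots,C_{2k}^{-1}r$ stably.
\end{theorem}

\begin{proof}
Take the inner product of \eqref{eq:key} with $p_i\ne0$. By Lemma~\ref{lem}
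and the inequality $\|p_i\|^2\le p_i^TGp_i/\theta$,
\[
  d_i=\frac{p_i^TC_{i+1}p_i}{p_i^TC_ip_i}
  \ \ge\ \frac{p_i^TGp_i}{p_i^TGp_i+\beta_j\|p_i\|^2}
  \ \ge\ \frac{\theta}{\theta+\beta_j}.
\]
This is the first inequality in \eqref{eq:bound}, and the other two follow
from $\|Y_{j-1}\|_F^2\le\eta$ and $\gamma\theta>\epsilon$. Every solve in
the algorithm is with $G+\gamma^{-1}I$, so the last assertion follows.
\end{proof}

The first inequality in \eqref{eq:bound} is an equality when $G=\theta I$
and $i=0$. For odd $i$, the same quotient also shows that $d_i>1$.

\section{Rounding errors}

The proof of the theorem of~\cite{EJM} is now complete. That paper does not
estimate rounding errors, and we show in this section that the bounds of
Section~4 also lead to backward stability. Hashemi and
Nakatsukasa~\cite{HN1,HN2} analyzed a single Sherman--Morrison step,
evaluated slightly differently, and found that its backward error depends on
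how much the solution shrinks during the step. We use a residual calculation
like theirs, with Lemma~\ref{lem} limiting the shrinkage.

Hats denote computed quantities. We assume the following for some
$\omega>0$.
\begin{itemize}
\item[(A1)] Solves with $C_0$ are backward stable: given $v$, the solver
returns $z$ with $\|C_0z-v\|\le\omega\|C_0\|\|z\|$.
\item[(A2)] Scalar operations have relative error at most $\omega$. The
error in an inner product $a^Tb$ is at most $\omega\|a\|\|b\|$, and the
error in an update $a+tb$ has norm at most $\omega(\|a\|+|t|\|b\|)$.
\item[(A3)] The recursion is given vectors $\hat u_i$ with
$\|\hat u_i-u_i\|\le\omega\|u_i\|$.
\end{itemize}
Barring overflow and underflow, floating-point arithmetic with unit roundoff
$\mathbf u$ satisfies (A2) whenever $2(n+1)\mathbf u\le\omega\le1$
\cite[Chapter~3]{Hi}. Condition (A3) is an assumption on the input: as
in~\cite{EJM}, the formation of the $u_i$ from the stored pairs is not
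analyzed.

\begin{theorem}\label{thm:round}
Assume (A1)--(A3), the hypotheses of Theorem~\ref{thm:main}, and
$\|Y_{k-1}\|_F^2\le\eta$. There is a constant $K$, depending only on $k$ and
$\kappa$, with the following property. If $K\omega\|G\|\le\theta$, then
every $\hat d_i$ is positive, and for $0\le i\le2k$ the computed value
$\hat x_i$ of $C_i^{-1}r$ satisfies
\[
  (C_i+\Delta_i)\hat x_i=r\quad\text{for some $\Delta_i$ with}\quad
  \|\Delta_i\|\le K\omega\|C_i\| .
\]
\end{theorem}

\begin{proof}
Dividing $G$, $C_i$, and $r$ by $\theta$, and $u_i$ by $\sqrt\theta$,
preserves $d_i$ and (A1)--(A3). We may therefore assume, by Lemma~\ref{lem},
that $I\preceq G\preceq C_i\preceq G+\kappa I$ for all $i$. Put
$\mu=\omega\|G\|\ge\omega$. We write $O(a)$ for a quantity of norm at most
$ca$, where $c$ depends only on $k$ and $\kappa$. By taking $K$ large, we
may assume that $\mu$ is smaller than any given positive constant of this
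kind. Since $\|u_i\|^2=\|C_{i+1}-C_i\|\le\kappa$, we have
\[
  \|C_i^{-1}\|\le1,\qquad \omega\|C_i\|=O(\mu),\qquad u_i,\ p_i,\ d_i=O(1).
\]

Let $z_i(v)$ be the vector computed from $v$ by a solve with $C_0$ followed
by the first $i$ corrections \eqref{eq:sm}. Then $\hat x_i=z_i(r)$ and
$\hat p_i=z_i(\hat u_i)$. We prove by induction that, for every $v$,
\begin{equation}\label{eq:res}
  C_iz_i(v)=v+O(\mu\|z_i(v)\|).
\end{equation}
The case $i=0$ is (A1). Assume \eqref{eq:res} for some $i<2k$. Drop the
subscript $i$, and write the subscript $i+1$ as $+$.

First take $v=\hat u$. Then $\hat p=C^{-1}\hat u+O(\mu\|\hat p\|)$, so
$\hat p=O(1)$. Hence $C\hat p=u+O(\mu)$ and $\hat p=p+O(\mu)$. Together with
\eqref{eq:bound}, this gives
\[
  \hat d=d+O(\mu)\ge\frac1{2\kappa},\qquad
  C_+\hat p=C\hat p+\sigma(u^T\hat p)u=du+O(\mu).
\]

Now let $v$ be arbitrary, and put $z=z_i(v)$ and $\rho=\mu\|z\|$. Then
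$v=Cz+O(\rho)$, and so $\omega\|v\|=O(\rho)$. The computed inner product of
$\hat p$ and $v$ is therefore
\[
  \hat p^Tv+O(\rho)=(C\hat p)^Tz+O(\rho)=u^Tz+O(\rho).
\]
It follows that $z_+=z-\sigma t\hat p+O(\omega\|z\|)$, where the computed
multiplier is $t=u^Tz/d+O(\rho)=O(\|z\|)$. Thus
\begin{equation}\label{eq:step}
  C_+z_+=Cz+\sigma(u^Tz-td)u+O(\rho)=Cz+O(\rho).
\end{equation}
Multiplying by $C^{-1}$ gives $z=z_++\sigma(u^Tz_+)p+O(\mu\|z\|)$, whence
$\|z\|=O(\|z_+\|)$. So \eqref{eq:step} reads $C_+z_+=v+O(\mu\|z_+\|)$. The
constants are enlarged at only $2k$ steps, and the induction is complete.

Finally, take $\Delta_i=(r-C_i\hat x_i)\hat x_i^T/\|\hat x_i\|^2$. By
\eqref{eq:res} its norm is $O(\mu)$, and $\mu\le\omega\|C_i\|$. If
$\hat x_i=0$, then \eqref{eq:res} forces $r=0$, and we take $\Delta_i=0$.
\end{proof}

The range of $j$ in the hypothesis $\|Y_{j-1}\|_F^2\le\eta$ is not specified
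in~\cite{EJM}. Theorem~\ref{thm:main} needs only $j<k$, whereas
Theorem~\ref{thm:round} also needs $j=k$. To see why, take $n=k=1$,
$G=\gamma=r=1$, $y_0=2^{30}$, and $s_0=2^{-30}$. In IEEE double precision,
$d_1=1+2^{60}$ is rounded to $2^{60}$ and every other operation is exact.
The algorithm returns $\hat x_2=0$, which solves no system with right-hand
side~$1$.

\section{Conclusion}

The stability theorem for the shifted L-BFGS recursion follows from two
facts: every intermediate matrix lies between $G$ and $G+\beta_jI$, and
every denominator is a quotient of the quadratic forms of two consecutive
intermediate matrices. Under (A1)--(A3), the same facts give a backward
error bound. The constant $K$ produced by our argument may grow
geometrically with the number of stored pairs, and we have not tried to
sharpen it.

\end{document}
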